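# Stable Zero-Flow Criteria: The Quadratic Cost and a Brownian Noise Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A rectified flow between two independent copies of a distribution stands still at $t=1/2$. This *zero-flow criterion* is used to certify that distributions agree, but a learned velocity is never exactly zero. We ask how the endpoints must be paired, and how much noise the interpolation may carry, for a small midpoint velocity to force the distributions to be close, uniformly over the data. We answer this for entropic optimal transport couplings with cost $\|\mathbf x-\mathbf x'\|^\alpha/2$, regularization $\epsilon$ and midpoint noise variance $\sigma^2$. The criterion is Lipschitz stable **if and only if $\alpha=2$ and $\sigma^2\le\epsilon/4$**, the midpoint variance of the Brownian bridge. First, in this range the midpoint speed dominates every Gaussian-smoothed Wasserstein distance, with constant one in every dimension. Second, with more noise the criterion is only Hölder stable. Third, for every $\alpha\ne2$, including independent pairing, it has no uniform modulus of stability. As an application, we obtain a zero-flow loss that bounds the information an encoder discards about a noisy target.

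## 1. Introduction

Flow-based generative models learn a velocity field by interpolating between paired samples and regressing on their displacement (Lipman et al., 2023; Liu et al., 2023). The user chooses how to pair the samples and how much noise to add along the way. Both choices have been studied extensively for their effect on generation (Albergo et al., 2023; Pooladian et al., 2023; Tong et al., 2024).

Velocity fields have recently found a second use, in comparing distributions. Wang et al. (2026a) observed that the midpoint velocity detects whether the endpoint distributions agree, and minimized its norm to learn sufficient representations. The idea has since been applied to one-step generators (Shlenskii et al., 2026), two-sample tests (Wang et al., 2026b) and discrete data (Wang et al., 2026c). These works draw the endpoints independently.

In this paper, we start from the fact that any symmetric pairing makes the midpoint velocity vanish when the distributions agree. There is thus a whole family of zero-flow criteria, and we can ask which of them work.

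> *For which couplings and noise levels does a slow midpoint imply close endpoints?*

We consider all entropic couplings with a power cost, a family that contains the independent coupling. The Lipschitz stable choices form a single segment, which runs from straight-line interpolation of the quadratic entropic coupling to the Schrödinger bridge. Our contributions are as follows.

- We construct a *mirror path* that transports one smoothed marginal to the other using only the midpoint field. It gives sharp, dimension-free Wasserstein and relative entropy bounds.
- We prove that Lipschitz stability ends exactly at the Brownian noise level, and determine the Hölder exponent beyond that level within a factor of two.
- We prove that no other power cost gives a stable criterion, at any regularization or noise level.
- We turn the stable criterion into a certificate of approximate sufficiency for encoders.

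## 2. Background

Throughout, $p$ and $q$ are distributions on $\mathbb R^d$ with finite second moments. They need not have densities. We write $\gamma_s$ for the density of $\mathcal N(\mathbf 0,sI)$, $p_s=p*\gamma_s$ for the smoothed distribution, and $\hat p$ for the characteristic function. The vectors $N,N'$ are standard Gaussian and independent of everything else. For a mask $\mathbf m\in\{0,1\}^d$, $X_{\mathbf m}$ is the corresponding sub-vector of $X$.

### 2.1 Couplings and Interpolations

Fix $\alpha\ge0$ and $\epsilon>0$. A coupling $\pi$ of $p$ and $q$ is a *Gibbs coupling* if
$$
\pi(d\mathbf x,d\mathbf x')=K(\mathbf x'-\mathbf x)\,\mu(d\mathbf x)\,\nu(d\mathbf x'),\qquad K(\mathbf u)=e^{-\|\mathbf u\|^\alpha/(2\epsilon)},\tag{1}
$$
for some sigma-finite measures $\mu,\nu$. For $\alpha=0$, $K$ is constant and $\pi$ is the independent coupling. Whenever the cost is $p\otimes q$-integrable, there is exactly one Gibbs coupling, and it is the minimizer of $\frac12\mathbb E_\pi\|X'-X\|^\alpha+\epsilon\,\mathrm{KL}(\pi\|p\otimes q)$ (Nutz, 2022, Theorem 4.2).

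Let $(X,X')\sim\pi$ and $X_t=(1-t)X+tX'+\sigma_tN$, where $\sigma_t=\sigma_{1-t}$ is differentiable at $1/2$. Put $\sigma=\sigma_{1/2}\ge0$. The midpoint and the midpoint velocity are
$$
Z=\frac{X+X'}2+\sigma N,\qquad \mathbf v(\mathbf z)=\mathbb E[X'-X\mid Z=\mathbf z].\tag{2}
$$
We write $\|\mathbf v\|_{L^r}$ for the $L^r$ norm of $\|\mathbf v(Z)\|$, and call $(\alpha,\epsilon,\sigma)$ a *design*. The Schrödinger bridge has $\alpha=2$ and $\sigma_t^2=\epsilon t(1-t)$, so $4\sigma^2=\epsilon$. In that case $\mathbf v$ is its current velocity at time $1/2$ (Léonard, 2014; Gentil et al., 2017).

### 2.2 The Zero-flow Criterion

If $p=q$ and the cost is integrable, uniqueness makes $\pi$ symmetric, so $\mathbf v=\mathbf 0$. For $\alpha=\sigma=0$, Wang et al. (2026a) prove the converse when the characteristic functions do not vanish. Shlenskii et al. (2026) prove it for sub-exponential tails. Neither result is quantitative.

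The closest quantitative result is that of Wang et al. (2026b, Proposition 3.2), who bound $W_1(p,q)$ by a discrepancy comparing the flux at $t$ and $1-t$ over *all* times. Their bound needs no smoothing, and follows by integrating the continuity equation from the midpoint to the endpoints. That argument is unavailable when only $t=1/2$ is observed.

### 2.3 Smoothed Distances

We measure closeness by the Gaussian-smoothed Wasserstein distances $W_r(p_s,q_s)$ (Goldfeld & Greenewald, 2020), which vanish only when $p=q$. Theorem 3.4 shows that smoothing is necessary for a Lipschitz bound. Since $\mathbf x\mapsto e^{i\xi\cdot\mathbf x}$ is $\|\xi\|$-Lipschitz,
$$
|\hat p(\xi)-\hat q(\xi)|\le\|\xi\|\,e^{s\|\xi\|^2/2}\,W_1(p_s,q_s).\tag{3}
$$

Entropic transport is also used to compare distributions through the Sinkhorn divergence, for which lower bounds are known (Feydy et al., 2019; Feng, 2026). Such bounds do not transfer to our problem. Appendix A shows that $\|\mathbf v\|_{L^2}^2$ can be smaller than the Sinkhorn divergence by an arbitrarily large factor.

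## 3. Stability of the Zero-flow Criterion

Fix a dimension $d\ge1$. We call a design *stable* if, for some $s\ge0$, we have $W_1(p_s,q_s)\to0$ along every sequence of Gibbs couplings with $\|\mathbf v\|_{L^2}\to0$. For $\theta>0$, we call it *$\theta$-stable* if, for some $s$ and $C$,
$$
W_1(p_s,q_s)\le C\|\mathbf v\|_{L^2}^{\theta}\qquad\text{for all Gibbs couplings with }\|\mathbf v\|_{L^2}\le1 .
$$
Lipschitz stability is the case $\theta=1$.

**Theorem 3.1 (Classification).**

*(i) If $\alpha=2$ and $4\sigma^2\le\epsilon$, then for all $p,q$ and all $r\in[1,\infty]$,*
$$
W_r(p_\epsilon,q_\epsilon)\le\|\mathbf v\|_{L^r}.\tag{4}
$$

*(ii) If $\alpha=2$ and $4\sigma^2>\epsilon$, the design is $\theta$-stable for every $\theta<\frac{\epsilon}{4\sigma^2}$ and for no $\theta>\frac{2\epsilon}{\epsilon+4\sigma^2}$.*

*(iii) If $\alpha\neq2$, the design is not stable.*

*In particular, a design is Lipschitz stable if and only if $\alpha=2$ and $4\sigma^2\le\epsilon$.*

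The proof occupies Sections B.1–B.6. The negative statements remain true when $\|\mathbf v\|_{L^2}$ is replaced by the larger norm $\|\mathbf v\|_{L^\infty}$. We now describe the mechanism behind each part.

### 3.1 The Mirror Path

Let $\alpha=2$ and $4\sigma^2=\epsilon$. Given $Z$, draw a second source point $\tilde X$ from the conditional law of $X$, conditionally independently of $(X,X')$. Its mirror image $2Z-\tilde X$ has the same law as $2Z-X=X'+\sqrt\epsilon N$, which is $q_\epsilon$. We interpolate between $X$ and this mirror image:
$$
R_\lambda=(1-\lambda)X+\lambda(2Z-\tilde X)+\sqrt{\epsilon(1-\lambda^2)}\,N',\qquad\lambda\in[0,1].\tag{5}
$$

**Theorem 3.2 (Mirror Path).** *We have $R_0\sim p_\epsilon$ and $R_1\sim q_\epsilon$. For every $\varphi\in C_c^\infty(\mathbb R^d)$ and $\lambda\in(0,1)$,*
$$
\frac{d}{d\lambda}\mathbb E\,\varphi(R_\lambda)=\mathbb E\big[\nabla\varphi(R_\lambda)\cdot\mathbf v(Z)\big].\tag{6}
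$$

The proof is in Section B.1. The theorem says that the velocity of the mirror path, at every time, is a conditional average of the one field $\mathbf v$. In particular, its law does not move at all when $\mathbf v=\mathbf 0$, although the original flow does.

Two ingredients are borrowed. Conditional resampling is a standard way to build self-couplings, and Feng (2026, Theorem 6.4) uses it for entropic transport. Given $(X,\tilde X)$, the path (5) is an Ornstein–Uhlenbeck interpolation of the kind used by Otto & Villani (2000) and Ledoux et al. (2015). What connects them is that the conditional score of the mirror image, relative to a Gaussian centred at $X$, is exactly $\mathbf v(Z)/\epsilon$.

**Theorem 3.3 (Domination).** *Let $\alpha=2$ and $4\sigma^2\le\epsilon$. There is a coupling $(\Gamma_0,\Gamma_1)$ of $p_\epsilon$ and $q_\epsilon$ such that*
$$
\mathbb E\,\Phi(\Gamma_1-\Gamma_0)\le\mathbb E\,\Phi(\mathbf v(Z))\qquad\text{for every convex }\Phi:\mathbb R^d\to[0,\infty).\tag{7}
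$$
*Moreover,*
$$
\max\{\mathrm{KL}(p_\epsilon\|q_\epsilon),\ \mathrm{KL}(q_\epsilon\|p_\epsilon)\}\le\frac{\|\mathbf v\|_{L^2}^2}{2\epsilon}.\tag{8}
$$

The proof is in Section B.2. Two point masses give equality in (4) and (8), so the constants are optimal.

The bound also localizes to features. Taking $\Phi(\mathbf u)=\|\mathbf u_{\mathbf m}\|^r$ shows that the components $\mathbf v_{\mathbf m}$ alone control the smoothed distance between the laws of $X_{\mathbf m}$ and $X'_{\mathbf m}$. This holds even though the coupling and the conditioning involve all coordinates.

### 3.2 The Noise Threshold and Other Costs

Both negative results perturb $\nu$ by a sum of harmonics whose contributions to the midpoint velocity cancel. The cancellation is a three-term recurrence for their coefficients.

For $\alpha=2$, we solve the recurrence up to the $n$-th harmonic and truncate it. To leading order in the exponent, the marginals then differ at frequency one by $e^{-\epsilon n^2/4}$, while the velocity is at most $e^{-(\epsilon/8+\sigma^2/2)n^2}$. These rates cross at $4\sigma^2=\epsilon$ (Section B.5).

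For $0<\alpha<2$, no truncation is needed. The recurrence is the eigenvalue equation of a Jacobi matrix, and we show that this matrix has an eigenvalue above its essential spectrum. The eigenvector gives positive, non-proportional periodic densities for $\mu$ and $\nu$ whose midpoint flux is identically zero. For $\alpha>2$, one harmonic suffices (Section B.6).

### 3.3 The Amount of Smoothing

**Theorem 3.4 (Resolution).** *Let $\alpha=2$. If the design is $1$-stable with smoothing variance $s$, then*
$$
s\ge\max\{\epsilon/4+\sigma^2,\ 4\sigma^2\}.
$$

The proof is in Section B.7. For the Schrödinger bridge, the variance $\epsilon$ in (4) therefore cannot be lowered, even at the price of a larger constant. For straight-line interpolation, the length scale $\sqrt\epsilon$ is optimal within a factor of two.

## 4. Application: Certifying Approximate Sufficiency

Let $X$ be a target with $\mathbb E\|X\|^2<\infty$, let $Y$ be a feature vector, and let $f$ be an encoder. Wang et al. (2026a) seek $X\perp\!\!\!\perp Y\mid f(Y)$ by penalizing the midpoint velocity of a flow from $p_{X|Y}$ to $p_{X|f(Y)}$.

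Take $\alpha=2$ and $4\sigma^2\le\epsilon$. For each $\mathbf y$, define $Z$ and $\mathbf v(\cdot\,;\mathbf y)$ by (2), using the Gibbs coupling of $p_{X|Y=\mathbf y}$ and $p_{X|f(Y)=f(\mathbf y)}$. Relative to independent pairing, this amounts to weighting each pair in the regression by the density of that coupling. Taking jointly measurable versions, put
$$
\mathcal L(f)=\mathbb E\|\mathbf v(Z;Y)\|^2 .
$$

**Corollary 4.1 (Approximate Sufficiency).** *We have $\mathcal L(f)=0$ if and only if $X\perp\!\!\!\perp Y\mid f(Y)$. In general,*
$$
I\big(X+\sqrt\epsilon N;\,Y\mid f(Y)\big)\le\frac{\mathcal L(f)}{2\epsilon}.
$$
*If $g=\varphi*\gamma_\epsilon$, where $\varphi$ is a $1$-Lipschitz function of the coordinates in $\mathbf m$, then*
$$
\mathbb E\big(\mathbb E[g(X)\mid Y]-\mathbb E[g(X)\mid f(Y)]\big)^2\le\mathbb E\|\mathbf v_{\mathbf m}(Z;Y)\|^2\le\mathcal L(f).
$$

The proof is in Section B.8. The left side of the last display is the excess squared error from predicting $g(X)$ with $f(Y)$ instead of $Y$. One value of the loss thus certifies all such downstream tasks at once.

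## 5. Limitations

We do not determine the exact exponent in Theorem 3.1(ii), or the exact smoothing variance when $4\sigma^2<\epsilon$. The examples in Theorem 3.1(iii) have growing variance, so they do not exclude bounds that depend on the spread of the data. Our results concern exact couplings and exact conditional expectations. They do not cover minibatch couplings or regression error, and we report no experiments.

## 6. Conclusion and Future Works

Among power costs, only the quadratic one makes the zero-flow criterion uniformly stable, and it is Lipschitz stable exactly up to the Brownian noise level. In that range, a single time slice of the flow bounds smoothed transport distances and relative entropy with optimal constants.

Two questions remain natural. One is whether any non-Gaussian kernel $K$ in (1) gives a Lipschitz stable criterion. The other is how large a minibatch must be for (4) to hold approximately.

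## Impact Statement

This work is theoretical, and we foresee no specific societal risk arising from it.

## A. Two Illustrative Examples

In both examples $d=1$, $\alpha=2$ and $4\sigma^2=\epsilon$.

**Gaussians.** Let $p=\mathcal N(0,s_0)$ and $q=\mathcal N(0,s_1)$. The Gibbs coupling is Gaussian, and its covariance $C$ solves $C^2+\epsilon C=s_0s_1$ with $C>0$. Linear regression gives
$$
\|\mathbf v\|_{L^2}=\frac{|s_1-s_0|}{\big(s_0+s_1+\sqrt{4s_0s_1+\epsilon^2}\big)^{1/2}},\qquad W_2(p_\epsilon,q_\epsilon)=\frac{|s_1-s_0|}{\sqrt{s_0+\epsilon}+\sqrt{s_1+\epsilon}} .
$$
So (4) is tight within a factor of two for all $s_0,s_1,\epsilon$.

**A rare outlier.** Let $\epsilon=1$, $p=\delta_0$ and $q=(1-w)\delta_0+w\delta_L$, where $w=e^{-3L^2/4}$ and $L\ge3$. Write $\mathrm{OT}$ for the minimum value in Section 2.1. Then $\mathrm{OT}(p,q)=wL^2/2$ and $\mathrm{OT}(p,p)=0$, while the diagonal coupling gives $\mathrm{OT}(q,q)\le w(1+\log(1/w))$. The Sinkhorn divergence therefore satisfies
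$$
\mathrm{OT}(p,q)-\tfrac12\mathrm{OT}(p,p)-\tfrac12\mathrm{OT}(q,q)\ge w(L^2/8-1/2).
$$
On the event $X'=L$, the posterior odds of that event given $2Z=X'+N$ are $O=\frac{w}{1-w}e^{L^2/2+LN}$. The posterior probability is at most $\min(1,O)\le O^{1/4}$, so
$$
\|\mathbf v\|_{L^2}^2=\mathbb E[X'\mathbf v(Z)]\le wL^2\,\mathbb E\,O^{1/4}\le2wL^2e^{-L^2/32}.
$$
The ratio of $\|\mathbf v\|_{L^2}^2$ to the Sinkhorn divergence tends to zero as $L\to\infty$.

## B. Proofs

We write $M=(X+X')/2$ and $D=X'-X$.

### B.1 Proof of Theorem 3.2

Clearly $R_0\sim p_\epsilon$. Since $(\tilde X,Z)$ has the law of $(X,Z)$, we have $R_1\sim q_\epsilon$.

First, we recall the classical formula for $\mathbf v$. Rescale $\mu$ so that $\pi=\gamma_\epsilon(\mathbf x'-\mathbf x)\,\mu(d\mathbf x)\nu(d\mathbf x')$. By the parallelogram law,
$$
\gamma_\epsilon(\mathbf x'-\mathbf x)\,\gamma_{\epsilon/4}\Big(\mathbf z-\frac{\mathbf x+\mathbf x'}2\Big)=\gamma_{\epsilon/2}(\mathbf z-\mathbf x)\,\gamma_{\epsilon/2}(\mathbf z-\mathbf x').\tag{9}
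$$
Put $a=\mu*\gamma_{\epsilon/2}$ and $b=\nu*\gamma_{\epsilon/2}$. Integrating (9) gives $a(\mathbf z)b(\mathbf z)=\mathbb E\gamma_{\epsilon/4}(\mathbf z-M)<\infty$ for every $\mathbf z$. Both factors are positive, so both are finite everywhere. Each is a Gaussian times an everywhere finite Laplace transform, and is therefore smooth.

By (9), $Z$ has density $ab$. Given $Z=\mathbf z$, the endpoints are independent, with laws $\gamma_{\epsilon/2}(\mathbf z-\mathbf x)\mu(d\mathbf x)/a(\mathbf z)$ and $\gamma_{\epsilon/2}(\mathbf z-\mathbf x')\nu(d\mathbf x')/b(\mathbf z)$. Their means are $\mathbf z+\frac\epsilon2\nabla\log a$ and $\mathbf z+\frac\epsilon2\nabla\log b$. Hence
$$
\mathbf v=\frac\epsilon2\nabla\log\frac ba .\tag{10}
$$

Second, we condition on the two source points. The law of $(X,\tilde X,Z)$ is
$$
\gamma_{\epsilon/2}(\mathbf z-\mathbf x)\,\gamma_{\epsilon/2}(\mathbf z-\tilde{\mathbf x})\,\frac{b(\mathbf z)}{a(\mathbf z)}\,\mu(d\mathbf x)\,\mu(d\tilde{\mathbf x})\,d\mathbf z .
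$$
Let $U=2Z-X-\tilde X$. Applying (9) again, the density of $U$ given $(X,\tilde X)=(\mathbf x,\tilde{\mathbf x})$ is
$$
\rho(\mathbf u)\propto\gamma_\epsilon(\mathbf u)\,\frac ba(\mathbf z),\qquad \mathbf z=\frac{\mathbf u+\mathbf x+\tilde{\mathbf x}}2 .
$$
By (10),
$$
\nabla_{\mathbf u}\log\frac{\rho}{\gamma_\epsilon}=\frac{\mathbf v(\mathbf z)}{\epsilon},\qquad\text{that is,}\qquad\epsilon\nabla\rho=(\mathbf v(\mathbf z)-\mathbf u)\rho .\tag{11}
$$
Both $U$ and $\mathbf v(Z)$ are square integrable. Thus $\nabla\rho$ is integrable for almost every $(\mathbf x,\tilde{\mathbf x})$, and we may integrate by parts.

Third, we differentiate along the path $R_\lambda=X+\lambda U+\sqrt{\epsilon(1-\lambda^2)}N'$. Gaussian integration by parts in $N'$ gives
$$
\frac d{d\lambda}\mathbb E\varphi(R_\lambda)=\mathbb E[\nabla\varphi(R_\lambda)\cdot U]-\epsilon\lambda\,\mathbb E\Delta\varphi(R_\lambda).
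$$
Integration by parts in $U$, conditionally on $(X,\tilde X,N')$ and using (11), gives
$$
\mathbb E[\nabla\varphi(R_\lambda)\cdot(U-\mathbf v(Z))]=\epsilon\lambda\,\mathbb E\Delta\varphi(R_\lambda).
$$
Together these prove (6). ∎

### B.2 Proof of Theorem 3.3 and Theorem 3.1(i)

Let $Z_*$ and $\mathbf v_*$ be the midpoint and velocity for the same coupling with noise variance $\epsilon/4$. If $4\sigma^2\le\epsilon$, we can obtain $Z_*$ by adding independent noise to $Z$, and then $\mathbf v_*(Z_*)=\mathbb E[\mathbf v(Z)\mid Z_*]$. By Jensen's inequality, it suffices to treat $4\sigma^2=\epsilon$.

Put $\mathbf w_\lambda(\mathbf y)=\mathbb E[\mathbf v(Z)\mid R_\lambda=\mathbf y]$. For $\lambda<1$ this is a ratio of Gaussian convolutions, so it is jointly Borel. By (6), the laws of $R_\lambda$ solve the continuity equation with this field. They are weakly continuous in $\lambda$, and $\mathbb E\|\mathbf w_\lambda(R_\lambda)\|^2\le\|\mathbf v\|_{L^2}^2<\infty$.

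We use the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1). It states that a weakly continuous solution of the continuity equation with finite kinetic energy consists of the time marginals of a random absolutely continuous integral curve of its field. So there is a random curve with $\Gamma_\lambda\overset d=R_\lambda$ and $\Gamma_1-\Gamma_0=\int_0^1\mathbf w_\lambda(\Gamma_\lambda)\,d\lambda$. Two applications of Jensen's inequality give
$$
\mathbb E\Phi(\Gamma_1-\Gamma_0)\le\int_0^1\mathbb E\Phi(\mathbf w_\lambda(R_\lambda))\,d\lambda\le\mathbb E\Phi(\mathbf v(Z)).
$$
This is (7). Taking $\Phi=\|\cdot\|^r$ gives (4) for finite $r$, and letting $r\to\infty$ gives the remaining case.

For (8), note that $q_\epsilon$ is the mixture over $(X,\tilde X)$ of the conditional laws of $X+U$, and $p_\epsilon$ is the same mixture of $\mathcal N(X,\epsilon I)$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $\mathrm{KL}(\rho\|\gamma_\epsilon)\le\frac\epsilon2\int\|\nabla\log(\rho/\gamma_\epsilon)\|^2\rho$. By joint convexity of relative entropy and (11),
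$$
\mathrm{KL}(q_\epsilon\|p_\epsilon)\le\mathbb E\,\mathrm{KL}(\rho\|\gamma_\epsilon)\le\frac{\|\mathbf v\|_{L^2}^2}{2\epsilon}.
$$
Exchanging $X$ and $X'$ changes only the sign of $\mathbf v$, and gives the other direction. ∎

### B.3 Proof of the Hölder Bound in Theorem 3.1(ii)

Let $\mathbf J$ be the vector measure $\mathbf J(E)=\mathbb E[D\,\mathbf 1_{M\in E}]$, and let $\|\cdot\|_1$ denote total variation. With $\mathbf v_*$ as in Section B.2, put
$$
\delta=\|\mathbf v\|_{L^1}=\|\mathbf J*\gamma_{\sigma^2}\|_1,\qquad\delta_*=\|\mathbf v_*\|_{L^1}=\|\mathbf J*\gamma_{\epsilon/4}\|_1 .
$$
The endpoints are independent given $Z_*$, so their sum and difference have the same conditional covariance. Hence
$$
\mathbb E\|D-\mathbf v_*(Z_*)\|^2\le\mathbb E\|X+X'-2Z_*\|^2=\epsilon d,
$$
and $\|\mathbf J\|_1\le\mathbb E\|D\|\le\delta_*+\sqrt{\epsilon d}$.

Fix $0<\theta<\epsilon/(4\sigma^2)$ and put $t=\epsilon/4-\theta\sigma^2>0$. The heat kernel $\gamma_\zeta$ extends to an $L^1$-valued holomorphic convolution semigroup on $\operatorname{Re}\zeta>0$, with $\|\gamma_\zeta\|_1=(|\zeta|/\operatorname{Re}\zeta)^{d/2}$. The function $\zeta^{-d/2}\,\mathbf J*\gamma_\zeta$ therefore has norm at most $t^{-d/2}\|\mathbf J\|_1$ on the strip $t\le\operatorname{Re}\zeta\le t+\sigma^2$. On the right edge its norm is at most $t^{-d/2}\delta$, because $\gamma_\zeta=\gamma_{\sigma^2}*\gamma_{\zeta-\sigma^2}$ and $|\zeta-\sigma^2|\le|\zeta|$ there. The three-lines theorem at $\zeta=\epsilon/4$ gives
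$$
\delta_*\le\Big(\frac{\epsilon}{4t}\Big)^{d/2}\big(\delta_*+\sqrt{\epsilon d}\big)^{1-\theta}\delta^\theta .
$$
If $\delta_*\le\sqrt{\epsilon d}$, this yields $\delta_*\le C\delta^\theta$. Otherwise it yields $\delta_*\le C\delta$. Here $C$ depends only on $d,\epsilon,\sigma,\theta$. Since $W_1(p_\epsilon,q_\epsilon)\le\delta_*$ by (4), and $\delta\le\|\mathbf v\|_{L^2}$, the design is $\theta$-stable. ∎

### B.4 A Family of Test Couplings

For the negative results we take $d=1$. Placing the examples on a coordinate axis extends them to every $d$.

For $T>0$, let $P_T$ have density proportional to $K(x'-x)e^{-(x^2+x'^2)/(4T)}$. Under $P_T$, the variables $M$ and $D$ are independent, $M\sim\mathcal N(0,T)$, and $D$ has density proportional to $K(u)e^{-u^2/(8T)}$. Let
$$
A(x)=\sum_kA_ke^{ik\omega x},\qquad B(x)=\sum_nB_ne^{in\omega x}
$$
be positive functions with absolutely summable coefficients. Then $\pi\propto A(x)B(x')P_T$ is a Gibbs coupling with all moments finite. Define
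$$
\ell_n=\mathbb E_T[D\sin(n\omega D/2)],\qquad F_j=\sum_{k+n=j}A_kB_n\ell_{n-k},\qquad\bar\sigma^2=\frac{\sigma^2T}{\sigma^2+T}.
$$

**Lemma B.1.** *The midpoint velocity of $\pi$ satisfies*
$$
\|\mathbf v\|_{L^\infty}\le\frac{1}{\min A\,\min B}\sum_j|F_j|\,e^{-\bar\sigma^2\omega^2j^2/2}.\tag{12}
$$
*Suppose that $A=1+2c\cos\omega x$ and $B=A+\eta H$, where $H$ is real and even with coefficients $H_j$. Then $F_{-j}=-F_j$ and*
$$
F_j=\eta\,\big(\ell_jH_j+c\,\ell_{j-2}H_{j-1}+c\,\ell_{j+2}H_{j+1}\big).\tag{13}
$$

*Proof.* By Bayes' rule,
$$
\mathbf v(z)=\frac{\mathbb E_T[DA(X)B(X')\mid Z=z]}{\mathbb E_T[A(X)B(X')\mid Z=z]}.
$$
Substitute $X=M-D/2$ and $X'=M+D/2$, and average over the symmetric variable $D$. The numerator becomes $i\sum_jF_j\,\mathbb E_T[e^{ij\omega M}\mid Z=z]$. Given $Z$, the variable $M$ is Gaussian with variance $\bar\sigma^2$, which proves (12). For the second claim, $\ell_n$ is odd in $n$, so the terms $A_kA_n\ell_{n-k}$ cancel in pairs. The remaining terms give (13), which is odd in $j$. ∎

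When $\alpha=2$, we have $D\sim\mathcal N(0,\tau)$ under $P_T$, and
$$
\frac1\tau=\frac1\epsilon+\frac1{4T},\qquad\ell_n=\frac{\tau n\omega}2e^{-\tau n^2\omega^2/8}.\tag{14}
$$
As $T\to\infty$, $\tau\uparrow\epsilon$ and $\bar\sigma\to\sigma$.

### B.5 Proof of the Negative Part of Theorem 3.1(ii)

Take $\omega=1$ and $c_0=e^{-\epsilon/4}/4$. Define $h_0=0$, $h_1=-3c_0$ and
$$
jh_j+c_0(j-2)h_{j-1}+c_0(j+2)h_{j+1}=0,\qquad j\ge1.\tag{15}
$$
Then $h_2=1$ and $|h_{j+1}|\le|h_j|/c_0+|h_{j-1}|$. Hence $|h_j|\le\Lambda^j$, where $\Lambda=1+1/c_0$. For $n\ge2$, set
$$
c=c_0e^{\tau/4},\qquad H_j=h_{|j|}\,e^{\tau j^2/4}\,\mathbf 1_{|j|\le n},\qquad\eta=\frac{e^{-\tau n^2/4}}{8n\Lambda^n}
$$
in Lemma B.1. Then $\frac12\le A\le\frac32$ and $\frac14\le B\le\frac74$.

*The velocity.* By (13) and (14), for $j\geq1$ the coefficient $F_j$ equals $\frac{\eta\tau}2e^{\tau j^2/8}$ times the left side of (15), with $h$ truncated at $n$. So $F_j=0$ unless $|j|\in\{n,n+1\}$. For fixed $T$, (12) gives
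$$
\|\mathbf v\|_{L^\infty}\le\exp\big(-(\tau/8+\bar\sigma^2/2)n^2+O(n)\big).\tag{16}
$$

*The marginals.* By symmetry of $P_T$, the term $A(X)A(X')$ contributes nothing to $\mathbb E_T[A(X)B(X')(e^{-iX'}-e^{-iX})]$. This expectation therefore equals $\eta\,Q_{T,n}$, where
$$
Q_{T,n}=\sum_{|k|\le1,\ |j|\le n}A_kH_j\,e^{-T(k+j-1)^2/2}\big(e^{-\tau(j-k-1)^2/8}-e^{-\tau(j-k+1)^2/8}\big).
$$
For $T\ge\epsilon$, the summands are dominated by the summable sequence $\Lambda^{|j|}e^{\epsilon j^2/4-\epsilon(k+j-1)^2/2}$. Thus $Q_T=\lim_nQ_{T,n}$ exists, and only the terms with $k+j=1$ survive as $T\to\infty$. Since $h_0=0$, these are $(k,j)=(0,1)$ and $(-1,2)$. They give
$$
\lim_{T\to\infty}Q_T=-6c_0\sinh\frac\epsilon4+2c_0\sinh\frac{3\epsilon}4=8c_0\sinh^3\frac\epsilon4>0 .
$$

Now let $\theta>2\epsilon/(\epsilon+4\sigma^2)$. Fix $T$ so large that $Q_T>0$ and $\theta(\tau/8+\bar\sigma^2/2)>\tau/4$. The normalizing constant $\mathbb E_T[A(X)B(X')]$ is at most $3$, so (3) at $\xi=-1$ gives, for every fixed $s$,
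$$
W_1(p_s,q_s)\ge\exp\big(-\tau n^2/4-O(n)\big).
$$
Together with (16), this shows that $\|\mathbf v\|_{L^\infty}\to0$ and $W_1(p_s,q_s)/\|\mathbf v\|_{L^\infty}^\theta\to\infty$ as $n\to\infty$. ∎

### B.6 Proof of Theorem 3.1(iii)

If $\alpha=0$, take $A=1$ and $B=1+\frac12\cos x$. Then $\ell_1=2Te^{-T/2}$, so $\|\mathbf v\|_{L^\infty}\to0$ as $T\to\infty$. Meanwhile $\hat q(1)-\hat p(1)\to\frac14$, and (3) shows that the design is not stable.

For $\alpha>0$, let $\kappa=K/\int K$ and $\ell_n^\infty=\int u\sin(n\omega u/2)\kappa(u)\,du$. Define $F_j^\infty$ as $F_j$, with $\ell^\infty$ in place of $\ell$.

**Lemma B.2.** *If $\alpha>0$ and $\alpha\ne2$, there are $\omega>0$ and non-proportional functions $A,B$ as in Section B.4 such that $F_j^\infty=0$ for all $j$.*

We first deduce the theorem. As $T\to\infty$, dominated convergence gives $\ell_n\to\ell_n^\infty$ uniformly in $n$. Hence $\sum_j|F_j|\to0$, and $\|\mathbf v\|_{L^\infty}\to0$ by (12).

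Under $P_T$, the law of $M$ modulo $2\pi/\omega$ tends to the uniform law, and that of $D$ tends to $\kappa$. Modulo this period, $p$ and $q$ therefore converge weakly to the densities proportional to $A\,(\kappa*B)$ and $B\,(\kappa*A)$, which have the same normalizing constant.

Suppose these limits were equal, and let $B/A$ attain its maximum $m$ at $x_0$. Then $\kappa*(mA-B)(x_0)=0$. Since $\kappa>0$ and $mA-B\ge0$, this forces $B=mA$, a contradiction. So $\hat p(\xi)-\hat q(\xi)$ has a nonzero limit for some $\xi\in\omega\mathbb Z$. By (3), $\liminf_TW_1(p_s,q_s)>0$ for every $s$. ∎

*Proof of Lemma B.2.* We drop the superscript $\infty$.

**The case $\alpha>2$.** If $\hat\kappa$ were nonnegative, $K$ would be a characteristic function. But $K(u)=1+o(u^2)$, and only the constant characteristic function has this property. Thus $\hat\kappa$ takes a negative value. It is smooth, even and tends to zero, so it attains its minimum at some $t_0>0$. With $\omega=2t_0$ we have $\ell_1=-\hat\kappa'(t_0)=0$. Take $A=1$ and $B=1+\frac12\cos\omega x$.

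**The case $0<\alpha<2$.** We first need the following asymptotic, a differentiated form of the classical tail estimate for stable densities (Blumenthal & Getoor, 1960):
$$
\int u\sin(tu)\kappa(u)\,du\sim C\,t^{-2-\alpha}\quad(t\to\infty),\qquad C>0 .\tag{17}
$$
To verify it, substitute $w=tu$ and rotate the contour to the ray $\arg w=\pi/4$. This is allowed because $\operatorname{Re}w^\alpha\ge|w|^\alpha\cos(\alpha\pi/4)>0$ in the intervening sector. Using $e^{-y}=1-y+O(|y|^2)$ for $\operatorname{Re}y\ge0$, we get
$$
t^2\int_0^\infty ue^{itu}K(u)\,du=\int_0^{e^{i\pi/4}\infty}we^{iw}e^{-w^\alpha/(2\epsilon t^\alpha)}dw=-1+\frac{\Gamma(2+\alpha)\,e^{i\pi\alpha/2}}{2\epsilon t^\alpha}+O(t^{-2\alpha}).
$$
Taking imaginary parts proves (17), since $\sin(\pi\alpha/2)>0$.

By (17), $\ell_n>0$ for all $n\ge1$ once $\omega$ is large. Put
$$
\beta_n=\Big(\frac{\ell_{n-1}\ell_{n+2}}{\ell_n\ell_{n+1}}\Big)^{1/2},\quad n\ge2,\qquad\text{so that}\qquad\lim_{\omega\to\infty}\beta_n=\Big(\frac{n(n+1)}{(n-1)(n+2)}\Big)^{1+\alpha/2}.
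$$
Fix $\omega$ so large that $\beta_2>\frac32$, $\beta_3>\frac65$ and $\beta_4>1$. On square-summable sequences indexed by $n\ge2$, define the self-adjoint operator
$$
(\mathcal Jg)_n=\beta_{n-1}g_{n-1}+\beta_ng_{n+1},
$$
where the first term is absent for $n=2$. By (17), $\beta_n\to1$ as $n\to\infty$. Hence $\mathcal J$ is a compact perturbation of an operator of norm $2$. By Weyl's theorem, its spectrum outside $[-2,2]$ consists of eigenvalues. The vector $g=(2,3,2,1,0,0,\dots)$ satisfies
$$
\langle g,\mathcal Jg\rangle=12\beta_2+12\beta_3+4\beta_4>36.4>36=2\|g\|^2 .
$$
So $\mathcal J$ has an eigenvalue $\varrho>2$. From now on, let $g$ be a corresponding real eigenvector.

This eigenvector decays exponentially. Indeed, choose $\vartheta\in(2/\varrho,1)$. For large $n$ the eigenvalue equation gives $|g_n|\le\vartheta\max(|g_{n-1}|,|g_{n+1}|)$, and hence $\sup_{j\ge n}|g_j|\le\vartheta\sup_{j\ge n-1}|g_j|$.

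Now set $c=-1/\varrho$, and define an even sequence by
$$
H_n=\frac{g_n}{\ell_n\sqrt{\ell_{n-1}\ell_{n+1}}}\quad(n\ge2),\qquad H_1=-\frac{c\,\ell_3H_2}{\ell_1},\qquad H_0=0 .
$$
It is absolutely summable by (17). Since $\varrho>2$, the function $A=1+2c\cos\omega x$ is positive, and so is $B=A+\eta H$ for small $\eta>0$. They are not proportional, because $H$ is nonzero and has mean zero.

In (13), the choice of $H_0$ and $H_1$ gives $F_1=0$. For $n\ge2$, using $\ell_0=0$ when $n=2$,
$$
\sqrt{\ell_{n-1}\ell_{n+1}}\;F_n=\eta\big(g_n+c(\mathcal Jg)_n\big)=0 .
$$
Since $F_{-j}=-F_j$, all coefficients vanish. ∎

### B.7 Proof of Theorem 3.4

By (3), the hypothesis implies
$$
|\hat p(\xi)-\hat q(\xi)|\le C|\xi|\,e^{s\xi^2/2}\,\|\mathbf v\|_{L^2}\qquad\text{whenever }\|\mathbf v\|_{L^2}\le1.\tag{18}
$$

First take $A=1$ and $B=1+\frac12\cos\omega x$, with $T$ fixed and $\omega\to\infty$. Then $\hat q(\omega)\to\frac14$ and $\hat p(\omega)\to0$. By (12) and (14), $\|\mathbf v\|_{L^\infty}=O\big(\omega e^{-(\tau/4+\bar\sigma^2)\omega^2/2}\big)$. Thus (18) at $\xi=\omega$ forces $s\ge\tau/4+\bar\sigma^2$. Letting $T\to\infty$ gives $s\ge\epsilon/4+\sigma^2>0$.

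Now suppose $S=4\sigma^2>0$. Let $\chi=\chi_+-\chi_-$ be a finitely supported signed measure. In (1), take $\mu\propto\delta_0+\eta\chi_-/K$ and $\nu=\delta_0+\eta\chi_+/K$. As $\eta\to0$,
$$
\pi\propto\delta_0\otimes\delta_0+\eta(\delta_0\otimes\chi_++\chi_-\otimes\delta_0)+O(\eta^2),
$$
so $\hat q(\xi)-\hat p(\xi)=\eta\int(e^{i\xi y}-1)\chi(dy)+O(\eta^2)$.

The density of $2Z$ is at least $(1-O(\eta))\gamma_S$. Its product with the velocity is $\eta\,(y\chi)*\gamma_S$, plus a combination of finitely many fixed translates of $\gamma_S$ with coefficients $O(\eta^2)$. We also have $\int\gamma_S(z-y)\gamma_S(z-y')/\gamma_S(z)\,dz=e^{yy'/S}$. Dividing (18) by $\eta$ and letting $\eta\to0$ therefore gives
$$
\Big|\int(e^{i\xi y}-1)\chi(dy)\Big|^2\le C^2\xi^2e^{s\xi^2}\iint yy'e^{yy'/S}\chi(dy)\chi(dy').
$$
Take $\chi$ to be the difference quotient of order $n+1$ at zero, and let its step tend to zero. Integration against $\chi$ becomes the $(n+1)$-st derivative at zero, and we obtain
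$$
(S\xi^2)^ne^{-s\xi^2}\le C^2(n+1)^2\,n! .
$$
With $\xi^2=n/s$, Stirling's formula gives $(S/s)^n=O(n^{5/2})$. Hence $s\ge S$. ∎

### B.8 Proof of Corollary 4.1

For almost every $\mathbf y$, the distributions $p=p_{X|Y=\mathbf y}$ and $q=p_{X|f(Y)=f(\mathbf y)}$ have finite second moments. If $p=q$, symmetry gives $\mathbf v(\cdot\,;\mathbf y)=\mathbf 0$. Conversely, if this field vanishes, (4) gives $p_\epsilon=q_\epsilon$, and hence $p=q$.

The conditional mutual information is the average of $\mathrm{KL}(p_\epsilon\|q_\epsilon)$ over $Y$, so its bound follows from (8). Finally, (7) with $\Phi(\mathbf u)=\|\mathbf u_{\mathbf m}\|^2$ gives
$$
\Big(\int g\,dp-\int g\,dq\Big)^2=\big(\mathbb E[\varphi(\Gamma_0)-\varphi(\Gamma_1)]\big)^2\le\mathbb E\big[\|\mathbf v_{\mathbf m}(Z;Y)\|^2\mid Y=\mathbf y\big].
$$
Averaging over $Y$ completes the proof. ∎
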